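# Sharp separation conditions for mixed membership in weighted networks, attained without knowing the distribution

Claude

*Autonomous unpublished manuscript*

**Abstract.** For networks in which each node has one community, the threshold for recovering all nodes is known exactly. For mixed memberships, the node-wise error has been known only up to constant factors, even for un-weighted networks. We determine its optimal limit under the Bipartite Mixed Membership Distribution-Free model of Qing and Wang, and under its undirected counterpart. With $K$ communities, the limit is the largest radius of $K$ membership vectors whose $K$-way Chernoff divergence is below one. Pairwise divergences do not suffice. One polynomial-time algorithm attains this limit for weight distributions with monotone likelihood ratio, under a weak variance bound and with no smoothness assumption on the densities. It is not told the distribution, the block matrix, $K$, or the proportion of missing edges. We obtain sharp separation conditions for all eight distributions studied by Qing and Wang.

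## 1. Introduction

Ratings, message counts and signed opinions form networks whose edges carry weights and whose nodes can belong to several communities. Qing and Wang [1] proposed the Bipartite Mixed Membership Distribution-Free (BiMMDF) model for such data. It prescribes the expectation $\rho\Pi_rP\Pi_c'$ of the adjacency matrix and leaves the weight distribution $\mathcal F$ unspecified. They asked how far apart the communities must be, for each $\mathcal F$, before every membership can be estimated accurately. We review this question by type of network.

For un-weighted networks with pure nodes, the answer is sharp. Two balanced communities with edge probabilities $\alpha_{\rm in}\log n/n$ and $\alpha_{\rm out}\log n/n$ have the exact recovery threshold $|\sqrt{\alpha_{\rm in}}-\sqrt{\alpha_{\rm out}}|=\sqrt2$ [2, 3]. Abbe and Sandon [4] extended this to any finite set of node types, including finitely many overlap patterns, through a pairwise divergence.

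For weighted networks with pure nodes, pairwise divergences again give the answer [5, 6, 7]. The closest work to ours is that of Xu, Jog and Loh [6]. By discretizing the weights, they attain the optimal misclassification exponent without knowing the densities, under regularity conditions on them.

For mixed memberships [8], error bounds and minimax rates are available [9, 10, 11], with unspecified constants. The same is true of the bound for the spectral algorithm DiSP in [1], which sees $\mathcal F$ only through its variance and range. Adaptation to an unknown law has also been studied for matrix denoising with smooth noise [12] and, up to logarithmic factors, for location estimation [13]. At the threshold the information per node is itself of order $\log n$, so no logarithm can be given away. To our knowledge, no sharp threshold for node-wise estimation of continuous memberships is known, even for Bernoulli edges with known parameters.

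Our contributions are as follows.

a) We find the optimal limit of the largest node-wise error. More generally, we find the error that can be guaranteed for all but $n^{1-s}$ nodes.

b) We give a polynomial-time algorithm that attains this limit without knowing $\mathcal F$, $P$ or $K$. The matching lower bound holds for estimators that know all three.

c) We compute the sharp separation conditions for the eight distributions in [1] and treat missing edges. For uniform weights, the necessary relative gap is of order $\log n/n$, whereas the bound for DiSP needs $\sqrt{\log n/n}$.

d) We extend the results to undirected networks, including the mixed membership stochastic blockmodel.

Several ingredients have earlier sources. The $K$-way Chernoff divergence is the known exponent for excluding one of $K$ hypotheses from i.i.d. data [14]. Building estimators from tests goes back to Le Cam and Birgé [15]. Our first stage combines discretization, as in [6], with the refinement argument of Frieze and Kannan [16] and the algorithm of Alon and Naor [17].

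Section 2 defines the model and the divergence. Section 3 gives the algorithm, Section 4 the results and examples, and Section 5 the treatment of missing edges. Section 6 concludes. Proofs are in the appendix.

## 2. The model and the $K$-way divergence

There are $n$ row nodes and $m\asymp n$ column nodes, and $K\ge2$ is fixed. Put $\kappa_n=\log n/m$. Let $\mathbb S$ be the probability simplex in $\mathbb R^K$, with vertices $e_1,\dots,e_K$. Let $\pi_i\in\mathbb S$ be the $i$-th row of $\Pi_r$.

**Definition 1.** Write $\rho P=\mu_n\mathbf 1\mathbf 1'+\Delta_nQ$, where $Q\in[0,1]^{K\times K}$ is fixed and $\mu_n$ and $\Delta_n\ne0$ are arbitrary real sequences. Put
$$g_j=Q\,\Pi_c(j,:)',\qquad u_{ij}=\langle\pi_i,g_j\rangle\in[0,1].$$
Let $\mathcal F=(F_u)_{u\in[0,1]}$ be a family of laws, which may depend on $n$, such that $F_u$ has mean $\mu_n+\Delta_nu$. The laws have jointly measurable densities $f_u(x)$ with respect to some $\sigma$-finite measure. Given the memberships, the entries $A(i,j)\sim F_{u_{ij}}$ are independent.

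Thus $\mathbb E[A]=\rho\Pi_rP\Pi_c'$ given the memberships. A block matrix with diagonal $p_{\rm in}$ and off-diagonal $p_{\rm out}$ corresponds to $Q=I$, $\mu_n=p_{\rm out}$ and $\Delta_n=p_{\rm in}-p_{\rm out}$.

**Assumption 1.** The $\pi_i$ are i.i.d. from a fixed law $\nu_r$ whose support $\mathcal X$ contains $e_1,\dots,e_K$. The empirical law of the $g_j$ converges weakly to a law $\nu$ with $\int\langle z,g\rangle^2d\nu(g)>0$ for all nonzero $z\perp\mathbf 1$.

This covers Dirichlet memberships, pure nodes and mixtures of the two. We treat the columns as deterministic. If they are i.i.d., we condition on them, and their memberships can be estimated by transposing $A$.

Let $\mathcal T$ be the set of $t\in\mathbb S$ with positive rational coordinates. Define
$$h^2(F,F')=\int(\sqrt f-\sqrt{f'})^2,\qquad J_t(F_1,\dots,F_K)=1-\int\prod_kf_k^{t_k}.$$

**Condition 1.**

(a) *Critical scale.* We have
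$$\lim_{\delta\to0}\limsup_n\sup_{|u-v|\le\delta}\frac{h^2(F_u,F_v)}{\kappa_n}=0,\qquad \liminf_n\frac{h^2(F_u,F_v)}{\kappa_n}>0\quad(u\ne v).$$
For $t\in\mathcal T$, the limit $d_t(u_1,\dots,u_K)=\lim_nJ_t(F_{u_1},\dots,F_{u_K})/\kappa_n$ exists.

(b) *Monotone likelihood ratio.* If $F_u$ has smaller mean than $F_v$, then $f_u(x)f_v(x')\ge f_u(x')f_v(x)$ for all nonzero $x<x'$.

(c) *Variance.* $\sup_u{\rm Var}(F_u)=O(n^2\Delta_n^2/\log n)$.

Part (a) is the analogue of edge probabilities of order $\log n/n$. By Lemma 1 below, its first requirement already implies that the limits $d_t$ exist along a subsequence. Part (b) holds for natural exponential families, log-concave location families and all the examples in [1]. Part (c) allows a variance $n$ times larger than the bound for DiSP does.

**Definition 2.** For $x_1,\dots,x_K\in\mathbb S$, not necessarily distinct, put
$$D_t(x_1,\dots,x_K)=\int d_t(\langle x_1,g\rangle,\dots,\langle x_K,g\rangle)\,d\nu(g),\qquad D=\sup_{t\in\mathcal T}D_t,$$
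$${\rm rad}(x_1,\dots,x_K)=\min_{z\in\mathbb S}\max_k\|z-x_k\|_1.$$
For $s>0$, define
$$r_-(s)=\sup\{{\rm rad}(x):x\in\mathcal X^K,\ D(x)<s\},\qquad r_+(s)=\sup\{{\rm rad}(x):x\in\mathcal X^K,\ D(x)\le s\}.$$

By monotonicity, $r_-(s)=r_+(s)$ for all but countably many $s$. If $\mathcal X=\mathbb S$ and each $d_t$ is convex, as in Examples 1–3, equality holds for every $s$. Indeed, shrinking a tuple towards a point by a factor $c<1$ multiplies its radius by $c$ if that point is its center, and multiplies $D$ by at most $c$.

An estimator returns vectors $\hat\pi_i\in\mathbb S$. For $s\in(0,1]$, let ${\rm Err}_s$ be the $\lceil n^{1-s}\rceil$-th largest of the errors $\|\hat\pi_i-\mathcal P\pi_i\|_1$, minimized over permutation matrices $\mathcal P$. Then ${\rm Err}_1$ is the largest node-wise error, the quantity bounded in Theorem 1 of [1].

## 3. An algorithm for fitting the model

The algorithm first finds groups of similar rows and learns their weight laws. For each new row, it discards the groups that the row contradicts and returns the center of the rest.

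A *rectangle* is a product of a set of rows and a set of columns. We use the following theorem of Alon and Naor [17]. There is an absolute constant $c_0>0$ and a deterministic polynomial-time algorithm which, given a real matrix, finds a rectangle whose sum has absolute value at least $c_0$ times the largest possible.

**Algorithm 1.** The input is $A$, the exponent $s$, and a slack $\eta\in(0,1/4)$. Put $L=\lceil\log\log\log n\rceil$. Attach an independent uniform variable to each entry to break ties. Split the rows into three folds of nearly equal size. For each fold as target, call the other two $R'$ and $R$ and run Steps 1–6.

1. **Cells.** Cell $0$ is the weight zero. Cut the nonzero weights into consecutive intervals, also called cells, each containing between $|R'|$ and $2|R'|$ entries of $A(R',:)$. Use one interval if there are fewer than $|R'|$ such entries. Put $p_c=1/m$ for these cells. Let $p_0$ be $1/m$ plus the proportion of zeros in $A(R',:)$.

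   Number the nonzero cells $c=1,2,\dots$ from either end. Take a nonincreasing function of $c$ with values in $\{1,\frac12,\dots,2^{-\lceil\log_2m\rceil}\}$ that is constant on each range $2^l\le c<2^{l+1}$. Set it to zero on cell $0$ and on the cells $c>k$, for some $k\ge1$. Call the result a *staircase*. Let $\Phi$ consist of all staircases and the indicator of cell $0$, each function $\phi$ being multiplied by $\min\{1,(\kappa_n/\sum_cp_c\phi(c)^2)^{1/2}\}$.

2. **Groups.** For $i\in R$, draw fair coins $\xi_{ij}\in\{0,1\}$ and put $Y^\phi_{ij}=2\xi_{ij}\phi(A(i,j))/\kappa_n$. A *group* is a set $a\subseteq R$ together with its own partition of the columns into classes $b$. Its *blocks* are the sets $a\times b$. Level $0$ has one group, $R$, with one class.

   For each group and each $\phi\in\Phi$, subtract the block averages from $Y^\phi$ on $a\times[m]$ and run the Alon–Naor algorithm. Let $S\times T$ be the best rectangle found over all $\phi$, and let $\hat\delta_a|a|m$ be its absolute sum. Split $a$ by $S$ and each of its classes by $T$ to obtain the next level.

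   Choose the level $l<L$ that minimizes $\hat\delta=\sum_a\hat\delta_a|a|/|R|$. Keep its groups with $|a|\ge8^{-L}|R|$ and $\hat\delta_a\le\hat\delta^{1/2}$.

3. **Profiles.** In each kept group, merge the classes smaller than $8^{-L}m$ into the largest class. For a column $j$, take the entries with $\xi=0$ in the block of $a$ that contains $j$. Let $\hat F_{aj}$ be their empirical distribution over cells, and let $\hat\Omega_a(j)$ be their average.

4. **Vertices.** Form a matrix with $|a|$ copies of the row $\hat\Omega_a$ for each kept group, and subtract its average row. Estimate $K-1$ by the number of singular values exceeding $\eta$ times the largest, and use this estimate below. Choose the $K$ profiles $\hat\Omega_a$ that span the simplex of largest volume. Let $\hat x_a\in\mathbb S$ be the barycentric coordinates of the projection of $\hat\Omega_a$ onto that simplex.

5. **Tests.** Let $\mathcal T_\eta$ consist of the $t\in\mathcal T$ with a common denominator at most $1/\eta$. For each tuple $(a_1,\dots,a_K)$ of kept groups and each $t\in\mathcal T_\eta$, put
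$$\tilde f_{kj}=\max\Big(\hat F_{a_kj},\ \eta\max_l\hat F_{a_lj}\Big),\qquad w_{kj}=\frac{\prod_l\tilde f_{lj}^{\,t_l}}{\tilde f_{kj}},\qquad Z_j=\sum_c\prod_l\tilde f_{lj}(c)^{t_l},$$
with $0/0=1$. For a target row $i$, reject the group $a_k$ if
$$E_k:=\prod_j\frac{w_{kj}(A(i,j))}{Z_j}>n^{s+\eta}.$$

6. **Center.** Let $\hat\pi_i\in\mathbb S$ minimize $\max_a\|\hat\pi_i-\hat x_a\|_1$ over the groups never rejected for row $i$.

Finally, align the labels of the three folds by matching their vertex profiles. If a step is undefined, its output is arbitrary.

Counting monotone sequences gives $|\Phi|=O(m^3)$. There are $n^{o(1)}$ groups and tuples, and Step 6 is a linear program. The running time is therefore polynomial, with a degree that does not depend on $K$ or $\eta$. We use staircases because a single threshold can lose a logarithmic factor in squared Hellinger distance [18], which here is the whole signal.

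## 4. Main results

**Theorem 1 (Lower bound).** Suppose Assumption 1 and Condition 1(a) hold. Let $s\in(0,1]$ and $\varepsilon>0$. Every estimator, even one that knows $\mathcal F$, $\rho P$, $\nu_r$ and $\Pi_c$, satisfies
$$\mathbb P\big({\rm Err}_s\ge r_-(s)-\varepsilon\big)\to1.$$

**Theorem 2 (Error of Algorithm 1).** Suppose Assumption 1 and Condition 1 hold. Let $s\in(0,1]$ and $\varepsilon>0$. For every sufficiently small fixed $\eta$, Algorithm 1 finds $K$ with probability tending to one, and
$$\mathbb P\big({\rm Err}_s\le r_+(s)+\varepsilon\big)\to1.$$

**Theorem 3 (Undirected networks).** Let $m=n$, $\Pi_c=\Pi_r$ and $Q=Q'$. Let $A$ be symmetric, with conditionally independent entries above the diagonal, and let $\nu$ be the law of $Q\pi_1$. Then Theorem 1 holds. Theorem 2 also holds, with Algorithm 1 applied to a sufficiently large fixed number of bipartite submatrices.

The guess $\hat\pi_i=\mathbf 1/K$ has error at most $2(1-1/K)$ at every node. The first corollary locates the point at which the data begin to improve on this.

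**Corollary 1.** Suppose Assumption 1 and Condition 1 hold. If $D(e_1,\dots,e_K)>1$, then ${\rm Err}_1\le2(1-1/K)-c$ is attainable for some $c>0$, with probability tending to one. If $D(e_1,\dots,e_K)<1$, this is impossible.

The eight distributions in [1] fall into three classes.

**Example 1 (Bernoulli, Poisson, Binomial).** Let $F_u$ have mean $\kappa_n\lambda(u)$, where $\lambda\ge0$ is fixed, affine and nonconstant. Weights above one have probability $O(\kappa_n^2)$, and $h^2(F_u,F_v)\le2\kappa_n|\lambda(u)-\lambda(v)|$. Condition 1 holds with
$$d_t=\sum_kt_k\lambda(u_k)-\prod_k\lambda(u_k)^{t_k}.$$
With Dirichlet memberships, Theorem 3 gives the optimal node-wise error in the mixed membership stochastic blockmodel of logarithmic degree.

Now take $Q=I$, balanced pure nodes, and distinct positive values $\lambda(1)=\alpha_{\rm in}$ and $\lambda(0)=\alpha_{\rm out}$. By symmetry and concavity in $t$, a tuple with $k$ distinct vertices has
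$$D=\frac{\alpha_{\rm in}+(k-1)\alpha_{\rm out}-k\,\alpha_{\rm in}^{1/k}\alpha_{\rm out}^{1-1/k}}K,\qquad{\rm rad}=2(1-1/k).$$
So the optimal error has $K-1$ phase transitions, of which exact recovery is the one with $k=2$. Two vectors always have radius at most one. Hence pairs cannot replace $K$-tuples in Definition 2.

**Example 2 (Normal, Logistic, Exponential, signed).** The Fisher informations for the mean are $\mathcal I=1/\sigma^2$, $1/(3\beta^2)$, $1/\mu_n^2$ and $1/(1-\mu_n^2)$, respectively. Here $\sigma^2$ is the Normal variance, $\beta$ is the Logistic scale, and in the signed case $\mu_n$ stays away from $\pm1$. Suppose $\mathcal I\Delta_n^2/\kappa_n\to\theta>0$. A second-order expansion shows that Condition 1 holds with
$$d_t=\frac\theta2\sum_kt_k\Big(u_k-\sum_lt_lu_l\Big)^2.$$
Thus $D$ is $\theta/2$ times the squared radius of the smallest enclosing ball, in the norm $(\int\langle z,g\rangle^2d\nu)^{1/2}$.

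For $Q=I$ and Dirichlet$(\alpha,\dots,\alpha)$ memberships on both sides, this norm is $\|z\|_2/\sqrt{K(K\alpha+1)}$ on $z\perp\mathbf 1$. Maximizing $\|z\|_1$ over the ball gives
$$r_\pm(1)=\sqrt{8\lfloor K^2/4\rfloor(K\alpha+1)/\theta}$$
whenever the right side is at most one. That restriction ensures that the maximizing diameter fits in $\mathbb S$.

**Example 3 (Uniform).** For Uniform$(0,2\Omega_k)$ laws, $J_t=1-\min_k\Omega_k/\prod_k\Omega_k^{t_k}$. If $\Delta_n/(\mu_n\kappa_n)\to\theta\ne0$, Condition 1 holds with
$$d_t=\sum_kt_k\theta u_k-\min_k\theta u_k.$$

**Corollary 2 (Separation condition).** In Examples 1–3, let $K=2$, $m=n$, $Q=I$ and $\mathcal X=\mathbb S$. Suppose the empirical law of $\Pi_c(j,1)-\Pi_c(j,2)$ converges to that of a symmetric variable $y\not\equiv0$. Fix $r\in(0,1]$, and read the following inequalities as strict inequalities between limits.

| Distribution | Separation condition for accuracy $r$ |
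|---|---|
| Bernoulli, Poisson, Binomial | $\alpha_{\rm in}+\alpha_{\rm out}-\mathbb E\sqrt{(\alpha_{\rm in}+\alpha_{\rm out})^2-r^2y^2(\alpha_{\rm in}-\alpha_{\rm out})^2}>2$ |
| Normal, Logistic, Exponential, signed | $r^2\,\mathbb E[y^2]\;\mathcal I\,(p_{\rm in}-p_{\rm out})^2\,n/\log n>8$ |
| Uniform | $r\,\mathbb E\lvert y\rvert\;\lvert p_{\rm in}/p_{\rm out}-1\rvert\,n/\log n>2$ |

If the condition holds, Algorithm 1 with small $\eta$ has ${\rm Err}_1<r$ with probability tending to one. If the reverse strict inequality holds, every estimator has ${\rm Err}_1\ge r-o_{\mathbb P}(1)$. If instead the rows are pure, the condition with $r=1$ is the threshold for exact recovery.

For $r=1$ and $y=\pm1$, the first line is the threshold of [2, 3].

**Remark 1.** The second line shows that Corollary 1 of [1] needs a stronger hypothesis. A signed network with balanced pure nodes, $\alpha_{\rm out}=0$ and $\alpha_{\rm in}=\sqrt{n/\log n}$ satisfies the condition stated there. It has $\theta=1$, so every estimator has ${\rm Err}_1\ge1-o_{\mathbb P}(1)$. This does not contradict Theorem 1 of [1].

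**Remark 2.** Condition 1(b) cannot simply be deleted. Take $K=2$, $m=n$, $Q=I$ and balanced pure nodes. Cut $[-1,1]$ into $2n^6$ equal intervals, and let $\chi$ take the values $\pm(1,-1,-1,1)$ on the quarters of each. The densities
$$f_u(x)=\tfrac12\{1+u\sqrt{\kappa_n}\,({\rm sgn}\,x+10\chi(x))\}$$
satisfy (a) and (c), with $d_t$ as in Example 2 and $\theta=101$. So $r_+(1)=0$ for every choice of signs. With probability tending to one, no two weights share an interval. For random signs, the data are therefore within $o(1)$ in total variation of the model with $\chi=0$, where $r_-(1)=1$. No single estimator succeeds for all signs.

## 5. Missing edge

As in [1], suppose that each weight is kept independently with probability $p$ and is otherwise replaced by zero. The family becomes $(1-p)\delta_0+pF_u$, and $\mu_n$ and $\Delta_n$ are multiplied by $p$. Condition 1(b) is unaffected because it excludes zero. If $F_u$ has no atom at zero, then $h^2$ and $J_t$ are multiplied by exactly $p$.

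Consider a fixed family from Example 2 or 3, with fixed $\mu_n$. There are two regimes.

- If $p/\kappa_n\to\infty$, the examples hold with $\kappa_n/p$ in place of $\kappa_n$. In the last two lines of Corollary 2, $n/\log n$ becomes $np/\log n$.
- If $p=\theta\kappa_n$ and $\Delta_n=\Delta$ is fixed, then $d_t=\theta J_t(F_{u_1},\dots,F_{u_K})$. For Normal weights,
$$d_t=\theta\Big[1-\exp\Big\{-\frac{\Delta^2}{2\sigma^2}\sum_kt_k\Big(u_k-\sum_lt_lu_l\Big)^2\Big\}\Big].$$

In both regimes the variance is $O(1)$ and $p|\Delta_n|\gtrsim\kappa_n$, so Condition 1(c) holds. Algorithm 1 attains the limit without knowing $p$.

## 6. Conclusion and future work

At the critical scale, the best node-wise accuracy is determined by a $K$-way Chernoff divergence. Under Condition 1, not knowing the weight distribution costs nothing in the limit.

Three questions remain. First, our results are asymptotic and Algorithm 1 is not designed for speed, so a practical version would be valuable. Second, Assumption 1 places a positive fraction of nodes near each vertex. With only one pure node per community and unknown $P$, locating the vertices may change the limit. Third, we have kept $K$ fixed and $m\asymp n$.

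## Appendix A. Proofs of the theoretical results

### A.1. Preliminaries

Constants $c,C>0$ may depend on the model but not on $n$. Write $F\phi=\int\phi\,dF$ and $\|\phi\|_F^2=F\phi^2$. For $|\phi|\le1$, the triangle and Cauchy–Schwarz inequalities give
$$\big|\|\phi\|_F-\|\phi\|_{F'}\big|\le h(F,F'),\qquad|F\phi-F'\phi|\le h(F,F')(\|\phi\|_F+\|\phi\|_{F'}).\tag{1}$$

For a tuple of laws, put $H^2=\sum_{k<l}h^2(F_k,F_l)$. If $\eta\le1/4$ and $\min_kf_k<\eta\max_kf_k$, then $\max_k f_k\le4(\sqrt{\max_k f_k}-\sqrt{\min_k f_k})^2$. Hence
$$\int_{\{\min_k f_k<\eta\max_k f_k\}}\max_kf_k\le4H^2.\tag{2}$$
Condition 1(a) and the triangle inequality give $\sup_{u,v}h^2(F_u,F_v)\le C\kappa_n$.

**Lemma 1.** For $t\in\mathcal T$ and $\gamma>0$, there is $C_{t,\gamma}$ such that any two tuples of laws satisfy
$$|J_t(F)-J_t(F')|\le\gamma H^2(F)+C_{t,\gamma}\sum_kh^2(F_k,F_k').$$

*Proof.* Put $\psi(x)=\sum_kt_kx_k^2-\prod_kx_k^{2t_k}$, so that $J_t=\int\psi(\sqrt{f_1},\dots,\sqrt{f_K})$. For nonnegative vectors $x,y$, let $a=\max_kx_k-\min_kx_k$ and $b=\|x-y\|_\infty$. It suffices to prove $|\psi(x)-\psi(y)|\le\gamma a^2+Cb^2$. By homogeneity, assume that the largest coordinate of $x$ and $y$ is one.

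Suppose all coordinates are at least $1/2$. On $[1/2,1]^K$, the function $\psi$ is smooth and its gradient vanishes on the diagonal. So the difference is at most $Cb(a+b)$, which suffices.

Otherwise $a+2b\ge1/2$, so $1\le8a^2+32b^2$. By uniform continuity the difference is at most $\gamma/8+Cb^2$, which again suffices. ∎

It follows that the functions $J_t(F_{u_1},\dots,F_{u_K})/\kappa_n$ are bounded and asymptotically equicontinuous. So they converge uniformly to $d_t$, and $d_t$ and $D_t$ are continuous. In particular, $\{x\in\mathcal X^K:D(x)\le s\}$ is compact and $r_+$ is right-continuous.

### A.2. Proof of Theorem 1

Fix $x\in\mathcal X^K$ with $D(x)<s'<s$ and ${\rm rad}(x)>r_-(s)-\varepsilon/2$. Let $P_z=\bigotimes_jF_{\langle z,g_j\rangle}$ be the law of a row with membership $z$. We claim that there are neighborhoods $N_k$ of $x_k$, of radius below $\varepsilon/2$, such that
$$\int\min_kdP_{z_k}\ge n^{-s'-o(1)}\quad\text{uniformly over }z_k\in N_k.\tag{3}$$

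Let $f_{kj}$ be the density of $F_{\langle z_k,g_j\rangle}$, and let $H_j^2=O(\kappa_n)$ be the value of $H^2$ for column $j$. For a small constant $\eta$, put
$$\check f_{kj}=\min\big(f_{kj},\ \eta^{-1}\min_lf_{lj}\big),\qquad\Lambda(t)=-\sum_j\log\int\prod_k\check f_{kj}^{\,t_k}.$$
For each $j$, the $\check f_{kj}$ have a common support and ratios at most $1/\eta$. Each integral lies between $\int\min_kf_{kj}=1-o(1)$ and one. Thus $\Lambda$ is nonnegative, smooth and concave on $\mathbb S$.

For $t\in\mathcal T$ with denominator $q$, inequality (2) gives
$$\int\prod_k\check f_{kj}^{\,t_k}\ge\int\prod_kf_{kj}^{t_k}-4\eta^{1/q}H_j^2.$$
Therefore $\Lambda(t)\le(D_t(z)+C\eta^{1/q}+o(1))\log n$. For every $t\in\mathbb S$ there is such a grid point $t'$ with $t'\ge(1-K/q)t$ coordinatewise. Concavity and nonnegativity give $\Lambda(t)\le\Lambda(t')/(1-K/q)$. Choose $q$ large, then $\eta$ small, then the $N_k$ small. We obtain $\max_{\mathbb S}\Lambda\le s'\log n$ for large $n$.

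Let $t$ maximize $\Lambda$. Let $W$ be the product law whose $j$-th factor has density proportional to $\prod_k\check f_{kj}^{\,t_k}$. Put
$$X_k=\sum_j\sum_lt_l\log(\check f_{lj}/\check f_{kj}).$$
Then $dP_{z_k}\ge e^{-\Lambda(t)-X_k}dW$. The mean $\mathbb E_WX_k$ is the derivative of $\Lambda$ at $t$ in the direction $e_k-t$, so it is at most zero. Also, pointwise,
$$\max_k\check f_{kj}\cdot\log^2\frac{\max_k\check f_{kj}}{\min_k\check f_{kj}}\le\frac4\eta\Big(\sqrt{\max_kf_{kj}}-\sqrt{\min_kf_{kj}}\Big)^2.$$
Hence ${\rm Var}_WX_k\le C\eta^{-1}\sum_jH_j^2=O(\log n)$. By Chebyshev's inequality, $\max_kX_k\le O(\sqrt{\log n})$ with $W$-probability at least $1/2$. This proves (3).

Put $V_i=\min_k\mathbb P(\pi_i\in N_k\mid A(i,:))$. The minimum of mixtures is at least the mixture of minima, so (3) gives
$$\mathbb EV_i\ge\min_k\nu_r(N_k)\,n^{-s'-o(1)}.\tag{4}$$

Fix an estimator and a permutation. Say that row $i$ *fails* if its error is at least $r_-(s)-\varepsilon$. Whatever $\hat\pi_i$ is, there is a $k$ such that row $i$ fails whenever $\pi_i\in N_k$. Given $A$, the memberships are independent, so rows fail independently with probabilities at least $V_i$.

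The $V_i$ are i.i.d. The number of failures therefore stochastically dominates a Binomial$(n,\mathbb EV_1)$ variable. By (4), it exceeds $\lceil n^{1-s}\rceil$ with probability tending to one. A union bound over the $K!$ permutations completes the proof. ∎

### A.3. Proof of Theorem 2

Fix a target fold and condition on the memberships. We use finitely many events of probability tending to one, and argue along an arbitrary sequence of outcomes in these events. The first event is that the empirical membership laws of $R$ and $R'$ are within a deterministic $o(1)$ of $\nu_r$ in the weak topology.

Let $\mathcal U=\{\langle x,g\rangle:x\in\mathcal X,\ g\in{\rm supp}\,\nu\}$. Let $F_u^*$ be the law of the cell of a weight drawn from $F_u$. Put $G_\phi(u)=F_u\phi/\kappa_n$.

**Lemma 2 (Cells).** With probability tending to one, the following hold.

(i) For all $\phi\in\Phi$ and $u,v\in[0,1]$, we have $\|\phi\|_{F_u}^2\le C\kappa_n$ and $|G_\phi(u)-G_\phi(v)|\le Ch(F_u,F_v)/\sqrt{\kappa_n}$.

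(ii) For distinct $u,v\in\mathcal U$, we have $\liminf_n\max_{\phi\in\Phi}|G_\phi(u)-G_\phi(v)|>0$.

(iii) For $t\in\mathcal T$ and $u_1,\dots,u_K\in\mathcal U$, we have $J_t(F^*_{u_1},\dots,F^*_{u_K})/\kappa_n\to d_t(u_1,\dots,u_K)$.

*Proof.* Let $\bar F$ be the average of $F_{u_{ij}}$ over $R'\times[m]$. Convexity of $h^2$ gives $h^2(F_u,\bar F)\le C\kappa_n$. Tie-breaking removes atoms and preserves Condition 1(b).

Cut the nonzero weights into intervals of $\bar F$-mass $1/(10m)$, the last possibly smaller. By Chernoff's bound, with probability tending to one, each contains at most $|R'|/5$ entries, and each but the last contains at least $|R'|/20$. Likewise $p_0\asymp\bar F(0)+1/m$. Hence every nonzero cell has $\bar F$-mass at most $C/m$, and at least $c/m$ if there are two or more such cells. The normalization of $\Phi$ gives $\|\phi\|^2_{\bar F}\le C\kappa_n$, and (i) follows from (1).

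Next let $u\in\mathcal U$ and $\delta>0$. A fraction at least $c_\delta>0$ of the entries in $R'\times[m]$ satisfy $|u_{ij}-u|\le\delta$. For each nonzero cell, one of these entries gives it probability at most $C/(c_\delta m)=o(\kappa_n)$. Apply (1) to the indicator of the cell and let $\delta\to0$. This gives
$$\max_{c\ne0}F_u^*(c)=o(\kappa_n).\tag{5}$$

*Proof of (ii).* Put $\lambda=F_u+F_v$ and $\phi_0=(f_v-f_u)/(f_v+f_u)$. By Condition 1(b), $\phi_0$ has a version with values in $[-1,1]$ that is monotone on the nonzero weights. Since $h^2\le\int\phi_0^2\,d\lambda\le2h^2$, this integral is of order $\kappa_n$. By (1), $\|\phi_0\|_{\bar F}^2\le C\kappa_n$. After exchanging $u$ and $v$ if necessary, a third of the integral comes either from cell $0$ or from the nonzero weights with $\phi_0>0$.

In the first case, $\lambda(0)\ge c\kappa_n$ and $|F_u(0)-F_v(0)|\ge c\sqrt{\kappa_n\lambda(0)}$. By (1), $p_0\le C\lambda(0)$. The normalized indicator of cell $0$ thus has height at least $c\sqrt{\kappa_n/\lambda(0)}$, and it proves (ii).

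In the second case, number the cells from the end where $\phi_0$ is largest. Let $1,\dots,k$ be the cells on which $\phi_0$ is positive throughout, and let $b_c$ be its supremum on cell $c$. For $c\le k$ with $2^l\le c<2^{l+1}$, let $\phi(c)$ be $b_{2^l}$ rounded up to an allowed staircase value. This defines a staircase with $\phi\ge\phi_0$ on the first $k$ cells. By (5),
$$F_v\phi-F_u\phi=\int\phi\phi_0\,d\lambda\ge\int_{\{x\ne0,\ \phi_0>0\}}\phi_0^2\,d\lambda-o(\kappa_n)\ge c\kappa_n.$$
Moreover $\phi(c)\le2b_{\lceil c/2\rceil}+1/m$, and $b_{c+1}$ is at most the infimum of $\phi_0$ on cell $c$. Hence
$$\sum_c\phi(c)^2\le C\big(1+m\|\phi_0\|^2_{\bar F}\big)\le C\log n.$$
Normalization therefore costs only a constant factor, which proves (ii).

*Proof of (iii).* Order the $u_k$ by mean and put $\lambda=\sum_kF_{u_k}$. By Condition 1(b), the functions $S_k=\sum_{l\ge k}f_{u_l}/\sum_lf_{u_l}$ are monotone on the nonzero weights. So $dF_{u_k}/d\lambda=S_k-S_{k+1}$ has total variation at most two there.

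The laws $F_k'=\sum_cF^*_{u_k}(c)\lambda(\cdot\mid c)$ have the same $J_t$ as the $F_{u_k}^*$. By (5),
$$h^2(F_{u_k},F_k')\le\|F_{u_k}-F_k'\|_1\le2\max_{c\ne0}\lambda(c)=o(\kappa_n).$$
Lemma 1 gives (iii). ∎

Let $x_a$ be the average of $\pi_i$ over a group $a$.

**Lemma 3 (Groups).** With probability tending to one, the kept groups contain all but $o(n)$ rows of $R$. Uniformly over kept groups, the mean squared deviation of $u_{ij}$ from its block average is $o(1)$, and so is that of $\pi_i$ from $x_a$. The set of kept $x_a$ converges to $\mathcal X$ in Hausdorff distance.

*Proof.* Condition on $A(R',:)$. The $Y^\phi_{ij}$ are independent and bounded by $2/\kappa_n$. They have means $G^\phi_{ij}:=G_\phi(u_{ij})$ and variances at most $C/\kappa_n$. For $\zeta\le1$, Bernstein's inequality shows that a given rectangle sum of $Y^\phi-G^\phi$ exceeds $\zeta|R|m$ in absolute value with probability at most $2e^{-c\zeta^2n\log n}$. Take $\zeta=C/\sqrt{\log n}$. A union bound controls all rectangles and all $\phi$ simultaneously.

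Within a group, block averaging turns the indicator of a rectangle into a convex combination of such indicators. So the rectangle sums of the residuals of $Y^\phi$ and $G^\phi$ differ by at most $2\zeta|R|m$.

Fix $\gamma>0$. Cut $\mathbb S$ and $[0,1]^K$ into finitely many small sets, and classify the $\pi_i$ and $g_j$ accordingly. This partitions $R\times[m]$ into $N=N(\gamma)$ rectangles with indicators $I_1,\dots,I_N$. By Lemma 2(i), the sets can be chosen so that for large $n$ and every $\phi$,
$$\Big|G^\phi-G_\phi(0)-\sum_qc_q^\phi I_q\Big|\le\gamma\ \text{ entrywise},\qquad|c_q^\phi|\le C.\tag{6}$$

Let $\mathsf E_l$ denote averaging over the blocks of level $l$, and let $\|\cdot\|$ be the root mean square on $R\times[m]$. Each rectangle chosen at level $l$ is a union of blocks of level $l+1$. The sum of $G^\phi-\mathsf E_lG^\phi$ over it thus equals that of $(\mathsf E_{l+1}-\mathsf E_l)G^\phi$. By (6), the value of $\hat\delta$ at level $l$ is at most
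$$2^{l+1}\zeta+2\gamma+C\sum_q\|(\mathsf E_{l+1}-\mathsf E_l)I_q\|.$$
The $\mathsf E_l$ are nested orthogonal projections, so $\sum_l\sum_q\|(\mathsf E_{l+1}-\mathsf E_l)I_q\|^2\le1$. For some $l<L$, the last sum in the display is therefore at most $\sqrt{N/L}$. Since $\gamma$ is arbitrary, the chosen level has $\hat\delta\to0$. The discarded groups contain a fraction at most $\hat\delta^{1/2}+4^{-L}$ of the rows.

In a kept group, every rectangle sum of $G^\phi-\mathsf E_lG^\phi$ has absolute value at most
$$(\hat\delta^{1/2}/c_0+2\cdot8^L\zeta)\,|a|m=o(|a|m).$$
The sum of squares of this residual equals its inner product with $G^\phi-G_\phi(0)$. By (6), its mean square on the group is at most $C\gamma+o(1)$. Hence this mean square tends to zero, uniformly in $\phi$ and $a$.

Take any sequence of kept groups. Choose a block with probability proportional to its size, and let $(U,U')$ be the values of $u_{ij}$ at two independent entries of it. We have shown that
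$$\max_\phi\mathbb E\,(G_\phi(U)-G_\phi(U'))^2\to0.$$
Every weak limit of $(U,U')$ is supported in $\mathcal U^2$. A support point off the diagonal would contradict Lemma 2(ii), since the $G_\phi$ are asymptotically equicontinuous by Lemma 2(i). So $\mathbb E(U-U')^2\to0$, which is the claim about $u_{ij}$.

Averaging only over the rows of $a$ leaves a smaller residual, namely $\langle\pi_i-x_a,g_j\rangle$. Assumption 1 now gives the claim about $\pi_i$. In particular, each kept $x_a$ is within $o(1)$ of $\mathcal X$. Conversely, every ball centered in $\mathcal X$ contains a positive fraction of the $\pi_i$, and all but $o(n)$ of these are within $o(1)$ of a kept $x_a$. Compactness gives Hausdorff convergence. ∎

**Lemma 4 (Profiles).** Let $\eta$ be small. With probability tending to one, Step 4 finds $K$, and there is a permutation $\mathcal P$ such that, uniformly over kept groups,
$$\|\hat x_a-\mathcal Px_a\|_1=o(1),\qquad\sum_jh^2\big(\hat F_{aj},F^*_{\langle x_a,g_j\rangle}\big)=o(\log n).\tag{7}$$
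After alignment, $\mathcal P$ is the same for the three folds.

*Proof.* Merging moves at most $4^{-L}m$ columns in each group, so Lemma 3 remains valid for the merged blocks. By Hoeffding's inequality and a union bound, with probability tending to one, every rectangle with sides at least $8^{-L}|R|$ and $8^{-L}m$ has $\xi=0$ on at least a quarter of its entries.

Choose a uniform column $j$, and then a uniform entry $(i',j')$ with $\xi=0$ in the block of $a$ containing $j$. Lemma 3 gives
$$\mathbb E\,(u_{i'j'}-\langle x_a,g_j\rangle)^2=o(1).\tag{8}$$

Condition on the coins and on the data used in Steps 1 and 2. The entries with $\xi=0$ remain independent, with their original laws. There are at most $4^L$ blocks, each with at least $N_0=c\,64^{-L}nm$ such entries.

Since $(\sqrt{\hat p}-\sqrt p)^2\le(\hat p-p)^2/p$, the expected squared Hellinger distance between $\hat F_{aj}$ and its mean is at most $(m+1)/N_0$. The sum over all blocks is $O(256^L/n)=o(\kappa_n)$. Markov's inequality, convexity of $h^2$, Condition 1(a) and (8) give the second part of (7).

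By Condition 1(c), the variances of all block averages sum to $O(256^L\Delta_n^2/\log n)=o(\Delta_n^2)$. Together with (8), this gives, uniformly in $a$,
$$\frac1m\sum_j\Big(\frac{\hat\Omega_a(j)-\mu_n}{\Delta_n}-\langle x_a,g_j\rangle\Big)^2=o(1).\tag{9}$$

Divide the matrix in Step 4 by $\Delta_n\sqrt{|R|m}$. By (9) and Lemma 3, it is within $o(1)$ in Frobenius norm of the matrix $\langle\pi_i-\bar\pi,g_j\rangle/\sqrt{|R|m}$, where $i$ runs over the kept rows and $\bar\pi$ is their average. By Assumption 1, this matrix has rank $K-1$, and its nonzero singular values have positive limits. So $K$ is found when $\eta$ is small.

The map $x\mapsto(\langle x,g_j\rangle/\sqrt m)_j$ is affine with bounded distortion on $\mathbb S$, and the $x_a$ approach every vertex. By (9), the $K$ chosen $x_a$ span a simplex inside $\mathbb S$ whose relative volume tends to one. By compactness, they approach the vertices in some order. Then (9) gives the first part of (7). The normalized vertex profiles stay separated, so matching them aligns the folds. ∎

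**Completion of the proof.** Condition on the data in $R\cup R'$. For a tuple of kept groups, let $H_j^2$ be the value of $H^2$ for $(\hat F_{a_kj})_k$. By (7), $\sum_jH_j^2\le C_1\log n$, where $C_1$ does not depend on $\eta$.

*A group near the truth survives.* For a target row $i$, let $a$ be the kept group with $x_a$ closest to $\pi_i$. Put $h_j=h(F^*_{u_{ij}},\hat F_{aj})$. By Lemma 3, Condition 1(a) and (7), uniformly in $i$,
$$\|x_a-\pi_i\|_1=o(1),\qquad\sum_jh_j^2=o(\log n).$$
Consider any test with $a_k=a$. The definitions give $\hat F_{aj}w_{kj}\le Z_j$ and $Z_j\ge\eta$. On cells where some $\hat F_{a_lj}$ is positive, they also give
$$\eta|w_{kj}-1|\le1-\frac{\min_l\hat F_{a_lj}}{\max_l\hat F_{a_lj}}.$$
Since $1-y\le2(1-\sqrt y)$, it follows that $\|\eta(w_{kj}-1)\|_{\hat F_{aj}}\le2H_j$. Applying (1) to $\eta(w_{kj}-1)$ yields
$$F^*_{u_{ij}}w_{kj}\le Z_j+\eta^{-1}h_j(4H_j+h_j).$$
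By independence and Cauchy–Schwarz,
$$\mathbb E[E_k]\le\exp\Big(\eta^{-2}\sum_jh_j(4H_j+h_j)\Big)=n^{o(1)}.$$
There are $n^{o(1)}$ tests, so $a$ is rejected with probability at most $n^{-s-\eta+o(1)}$. With probability tending to one, this happens for only $o(n^{1-s})$ rows.

*The survivors have small radius.* We have $\prod_kw_{kj}^{t_k}=1$, and hence $\prod_kE_k^{t_k}=\prod_jZ_j^{-1}$. If $a_1,\dots,a_K$ all survive for some row, then for each $t\in\mathcal T_\eta$,
$$\sum_j(1-Z_j)\le-\sum_j\log Z_j\le(s+\eta)\log n.$$
Put $t_*=\min_kt_k$. On a cell where the maximum in Step 5 changes some $\hat F_{a_kj}$, we have $\prod_l\tilde f_{lj}^{\,t_l}\le\eta^{t_*}\max_l\hat F_{a_lj}$. So (2) gives
$$1-Z_j\ge J_t(\hat F_{a_1j},\dots,\hat F_{a_Kj})-4\eta^{t_*}H_j^2.$$

Suppose $(x_{a_1},\dots,x_{a_K})\to x$ along a subsequence. Then $x\in\mathcal X^K$ by Lemma 3. Passing to cells does not increase $h$, so the functions in Lemma 2(iii) are bounded and asymptotically equicontinuous. Lemma 1, (7) and Lemma 2(iii) therefore give
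$$\frac1{\log n}\sum_jJ_t(\hat F_{a_1j},\dots,\hat F_{a_Kj})\to D_t(x).$$
Thus $x$ belongs to
$$\mathcal K_\eta=\{x\in\mathcal X^K:\ D_t(x)\le s+\eta+4C_1\eta^{t_*}\text{ for all }t\in\mathcal T_\eta\}.$$
These compact sets decrease to $\{D\le s\}$ as $\eta\downarrow0$. For small $\eta$, the radius on $\mathcal K_\eta$ is therefore at most $r_+(s)+\varepsilon/3$. By (7), for large $n$, any $K$ surviving $\hat x_a$ have radius at most $r_+(s)+\varepsilon/2$.

Take the $\ell_1$ balls of this radius around the surviving $\hat x_a$, and intersect each with $\mathbb S$. These are convex sets in an affine space of dimension $K-1$, and any $K$ of them meet. By Helly's theorem, all of them meet. So $\hat\pi_i$ is within $r_+(s)+\varepsilon/2$ of every survivor. If the group nearest to $\pi_i$ survives, then $\|\hat\pi_i-\mathcal P\pi_i\|_1\le r_+(s)+\varepsilon$. This holds for all but $o(n^{1-s})$ rows. ∎

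### A.4. Proof of Theorem 3

*Upper bound.* Split the nodes into $q\ge3$ nearly equal parts. Each part and its complement form a bipartite network with divergence $(1-1/q)D$. Apply Algorithm 1 to each. By (9), the labels can be aligned by comparing vertex profiles on common columns. By Section A.3, all but $o(n^{1-s})$ nodes have error at most $r_+(s/(1-1/q))+\varepsilon/2$. Since $r_+$ is right-continuous, a large $q$ suffices.

*Lower bound.* Fix a set $S$ of $\lfloor n/\log^2n\rfloor$ nodes, and reveal the memberships outside $S$. For $i\in S$, define $V_i$ as in Section A.2, using only the edges from $i$ to $S^c$. Then (4) still holds.

Given those edges, the posterior of $\pi_i$ dominates $V_i$ times the uniform mixture of its $K$ conditional laws on $N_1,\dots,N_K$. Generate $\pi_i$ by first flagging $i$ with probability $V_i$. A flagged node is drawn from this mixture, and an unflagged node from the remainder. With probability tending to one, at least $n^{1-s'-o(1)}$ nodes are flagged.

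Fix $q$. Choose $q$ flagged nodes at random, and reveal the flags and all other memberships. At most $q|S|$ edges inside $S$ touch the chosen nodes. Whatever the memberships are, their joint law is within squared Hellinger distance $O(q/\log n)$ of a product of copies of $F_0$. Up to probability $o(1)$, they can be replaced by independent noise. The chosen memberships are then conditionally independent, and each lies in any given $N_k$ with probability at least $1/K$.

For a fixed permutation, the probability that no chosen node fails is thus at most $(1-1/K)^q+o(1)$. If fewer than $n^{1-s}$ nodes fail in total, then no chosen node fails, with conditional probability $1-o(1)$. Therefore
$$\limsup_n\mathbb P\big({\rm Err}_s<r_-(s)-\varepsilon\big)\le K!\,(1-1/K)^q.$$
Let $q\to\infty$. ∎

### A.5. Proofs of Corollaries 1 and 2

The $K$ vertices have radius $2(1-1/K)$, because $\|z-e_k\|_1=2(1-z_k)$. A tuple that omits a vertex has smaller radius. To see this, note that only vertices are at distance $2(1-1/K)$ from $\mathbf 1/K$, and move the center slightly away from the omitted vertex. Corollary 1 follows from Theorems 1 and 2 and the compactness of $\{D\le1\}$.

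For Corollary 2, represent a membership by the difference $x\in[-1,1]$ of its coordinates. Then $u=(1+xy)/2$ and ${\rm rad}(x,x')=|x-x'|/2$. In Examples 1–3, $D$ is convex and vanishes on the diagonal. Symmetry of $y$ gives $D(x,x')=D(-x',-x)$. Hence, among pairs of radius $r$, the pair $(r,-r)$ minimizes $D$, and $D(r,-r)$ is nondecreasing in $r$.

The map $t\mapsto D_t(r,-r)$ is concave and symmetric, so its maximum is at $t=(1/2,1/2)$. Substituting the three formulas for $d_t$ shows that $D(r,-r)>1$ is the condition in the table. It implies $r_+(1)<r$, while $D(r,-r)<1$ implies $r_-(1)\ge r$.

For pure rows, $D(1,-1)>1$ gives $r_+(1)=0$, and rounding to the nearest vertex recovers every label. If $D(1,-1)<1$, then $r_-(1)=1$ and exact recovery is impossible. ∎
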